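\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbf E}
\newcommand{\Pb}{\mathbf P}
\newcommand{\ii}{\mathrm i}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\begin{center}
{\Large\bf The Parisi formula for the random bipartite\\[2pt]
matching model at positive temperature}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For the $N\times N$ matching model with independent exponential costs of mean one, Parisi's formula gives the average minimum energy as $\sum_{k\le N}k^{-2}$. We extend it to positive temperature. For all $N\ge2$ and every inverse temperature $\beta$, the quenched free energy equals an integral over a simplex, defined by a single row of the cost matrix, up to an error $O((1+N/\beta)\beta^{-1/2}\log N)$. At $\beta=\infty$ the error vanishes and the integral is Parisi's sum. In the thermodynamic limit with $\beta=N/T$ we obtain the free energy $\zeta(2)-\zeta(3)T^3/9+O(T^4)$. If each pair also carries a uniform random phase, the integral is the exact free energy, for every cost distribution with finite mean. Without phases, we also prove an error bound for nonnegative costs with a density, a finite fourth moment and a power law at the origin, on their natural temperature scale.
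\end{abstract}

\section{The Model}

Consider $N\ge2$ men, indexed by $i$, and $N$ women, indexed by $j$. The couple $(i,j)$ has a cost $J_{ij}$. The costs are independent copies of a real random variable $J$ with $\E|J|<\infty$. A marriage configuration is a permutation $\sigma$, and its energy is $H(\sigma)=\sum_iJ_{i\sigma(i)}$. With the weights $W_{ij}=e^{-\beta J_{ij}}$, the partition function and the quenched free energy are
\begin{equation}
Z=\sum_\sigma e^{-\beta H(\sigma)}=\operatorname{per}(W_{ij}),
\qquad F_N(\beta)=-\frac1\beta\,\E\log Z .
\end{equation}
As $\beta\to\infty$, the free energy tends to $E_N=\E\min_\sigma H(\sigma)$. Our main case is that of \emph{exponential costs}, $\Pb(J>t)=e^{-t}$ for $t\ge0$. There
\begin{equation}\label{parisi}
E_N=F_N(\infty)=\sum_{k=1}^N\frac1{k^2}.
\end{equation}

The limit $\zeta(2)$ was predicted by M\'ezard and Parisi \cite{MP} and proved by Aldous \cite{A}. Formula \eqref{parisi} was conjectured by Parisi \cite{P}, and it is the main statement of Dotsenko's paper \cite{D}. The accepted proofs are those of Linusson and W\"astlund \cite{LW} and of Nair, Prabhakar and Sharma \cite{NPS}. More recently, W\"astlund \cite{W} found a recursion for the whole distribution of the minimum, and Mordant \cite{M} proved a central limit theorem for uniform costs. These theorems all concern zero temperature.

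At positive temperature the natural scale for exponential costs is $\beta=N/T$. Talagrand \cite{T} treated a rectangular version of the model at high temperature. Shkrob \cite{S} recently proved that
\[
f(T)=\lim_{N\to\infty}F_N(N/T)
\]
exists for every $T>0$, and expressed it through the solution of a distributional fixed point equation. He also treated costs with $\Pb(J\le t)\sim ct^d$ as $t\to0$. His formula concerns the limit and comes without a rate of convergence. Here we give a formula at finite $N$ and finite $\beta$, with an error bound, which contains \eqref{parisi}.

The formula involves only one man. Let his costs be $J_1,\dots,J_N$, let woman $j$ charge an extra price $p_j$, and let $\theta_1,\dots,\theta_N$ be independent uniform angles. Put
\begin{equation}\label{psi}
\psi_\beta(p)=-\frac1\beta\,\E\log\Big|\sum_{j=1}^N e^{\ii\theta_j-\beta(J_j+p_j)/2}\Big|^2,
\qquad \psi_\infty(p)=\E\min_j(J_j+p_j).
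\end{equation}
Let $\Delta=\{a\in\mathbb R^N:a_j\ge0,\ \sum_ja_j=1\}$, and let $da$ be the uniform probability measure on $\Delta$. For $0<\beta\le\infty$ define
\begin{equation}\label{G}
\varphi_\beta(a)=\sup_{p\in\mathbb R^N}\big[\psi_\beta(p)-a\cdot p\big],
\qquad G_N(\beta)=N\int_\Delta\varphi_\beta(a)\,da .
\end{equation}

\begin{theorem}\label{main}
Let the costs be exponential. There is an absolute constant $C$ such that, for all $N\ge2$ and $\beta>0$,
\begin{equation}\label{compare}
0\le G_N(\beta)-F_N(\beta)\le C\Big(1+\frac N\beta\Big)\frac{\log N}{\sqrt\beta}
\end{equation}
and
\begin{equation}\label{low}
\Big|G_N(\beta)-\sum_{k=1}^N\frac1{k^2}+\frac{\zeta(3)}9\,\frac{N(N-1)(N-2)}{\beta^3}\Big|
\le C\Big(\frac N\beta\Big)^4 .
\end{equation}
\end{theorem}

Letting $\beta\to\infty$ at fixed $N$ gives \eqref{parisi}, which is not used in the proof. Letting $N\to\infty$ gives the first thermal correction to $\zeta(2)$.

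\begin{corollary}
For exponential costs, uniformly in $N\ge2$ and $0<T\le1$,
\begin{equation}\label{cor}
F_N(N/T)=\sum_{k=1}^N\frac1{k^2}-\frac{\zeta(3)}9\,T^3
+O\Big(T^4+\sqrt{T/N}\,\log N\Big).
\end{equation}
Hence $f(T)=\zeta(2)-\zeta(3)T^3/9+O(T^4)$. The exponential growth rate of the number of configurations with energy at most $\zeta(2)+\varepsilon$ is almost surely
\begin{equation}\label{count}
\lim_{N\to\infty}\frac1N\log\#\{\sigma:H(\sigma)\le\zeta(2)+\varepsilon\}
=\Big(\frac{3\zeta(3)}4\Big)^{1/3}\varepsilon^{2/3}+O(\varepsilon)
\end{equation}
for small $\varepsilon>0$.
\end{corollary}

The existence of the limits in the corollary is due to \cite{S}. To our knowledge the expansions are new.

The case $N=2$ shows that some error term in \eqref{compare} is necessary. Here the phase average in \eqref{psi} selects the larger of the two terms, so $G_2(\beta)=5/4$ for all $\beta$. On the other hand $Z$ is strictly larger than its largest term, so $F_2(\beta)<5/4$.

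The error disappears when the couples carry phases. Let $\theta_{ij}$ be independent uniform angles, independent of the costs, and put
\begin{equation}
X_{ij}=e^{\ii\theta_{ij}-\beta J_{ij}/2}.
\end{equation}
The average of $|\det X|^2$ over the phases is $Z$. This is the complex version \cite{KKLLL} of the Godsil--Gutman identity \cite{GG}.

\begin{theorem}\label{general}
{\rm(a)} For every cost distribution with $\E|J|<\infty$, every $N\ge2$ and every $\beta>0$,
\begin{equation}\label{exact}
-\frac1\beta\,\E\log|\det X|^2=G_N(\beta).
\end{equation}
Moreover $0\le G_N(\beta)-F_N(\beta)\le\beta^{-1}\log N!$, and $E_N=G_N(\infty)$.

{\rm(b)} Suppose that $J\ge0$ has a density, that $\E J^4<\infty$, and that
$c_1t^d\le\Pb(J\le t)\le c_2t^d$ for $0\le t\le1$, where $c_1,c_2,d>0$. Fix $\lambda>0$ and put $\beta=\lambda N^{1/d}$. Then
\begin{equation}\label{power}
0\le\frac\beta N\big(G_N(\beta)-F_N(\beta)\big)\le C_1\frac{(\log N)^{C_2}}{\sqrt N},
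\end{equation}
where $C_1,C_2$ depend only on $\lambda$ and the law of $J$.
\end{theorem}

Several ideas in the proof come from earlier work. Identity \eqref{exact} is a probabilistic counterpart of the formula for the height of a toric variety as the integral of a Legendre transform \cite{BPS}. Gualdi \cite{Gu} applied that theory to phase averages such as \eqref{psi}, which are called Ronkin functions. Gualdi and Sombra \cite{GS} obtained $\zeta(3)$ from the Ronkin function of a sum of three terms. Lemma~\ref{null} below is a Kac--Rice computation in the style of \cite{EK}. Its analogue for exponential costs at zero temperature is equivalent to the law of the price gaps in \cite{NPS}; see also \cite{M,DA}.

The comparison of $|\det X|^2$ with the permanent was studied in \cite{FRZ,CV,RZ}, under lower bounds on the weights or connectivity assumptions. As in \cite{FRZ}, we regularize the determinant. We use a \emph{random} diagonal matrix for this, adapted to the law of the weights.

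\section{The Proof}

We write $\av{\cdot}$ for an average over phases and $W$ for a copy of $e^{-\beta J}$. Jensen's formula says that
\begin{equation}\label{jensen}
\av{\log|\alpha+\alpha'e^{\ii\theta}|}=\log\max(|\alpha|,|\alpha'|).
\end{equation}
Let $P$ be either the sum $z_1+\dots+z_N$ or the determinant, and put $z_r=e^{t_r/2+\ii\theta_r}$ for each of its variables. The function $\av{\log|P|^2}$ is convex in $t$ \cite{PR}. By \eqref{jensen} it is nondecreasing and $1$-Lipschitz in each $t_r$. It is at least the logarithm of the largest squared modulus of a monomial, by repeated use of \eqref{jensen}. It is at most $\log\av{|P|^2}$, by concavity of the logarithm.

For the determinant these bounds give
\begin{equation}\label{sandwich}
F_N(\beta)\le-\frac1\beta\E\log|\det X|^2\le E_N\le F_N(\beta)+\frac{\log N!}\beta .
\end{equation}
For the sum they show that $\psi_\beta$ is concave and nondecreasing, and that
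\begin{equation}\label{close}
0\le\psi_\infty-\psi_\beta\le\beta^{-1}\log N .
\end{equation}
Adding a constant to all prices adds the same constant to $\psi_\beta$, and $\psi_\beta(p)-\min_jp_j$ is bounded. So $\varphi_\beta$ is bounded on $\Delta$, and the supremum in \eqref{G} is attained when $a$ is interior.

If the costs have a density, \eqref{jensen} shows that $\psi_\beta$ is differentiable, with gradient in $\Delta$ given by
\begin{equation}\label{grad}
\partial_j\psi_\beta(p)=\Pb\Big(|z_j|>\Big|\sum_{l\ne j}z_l\Big|\Big),
\qquad z_j=e^{\ii\theta_j-\beta(J_j+p_j)/2}.
\end{equation}
Likewise $\partial_j\psi_\infty(p)$ is the probability that $j$ attains the minimum in \eqref{psi}.

\medskip\noindent{\bf The model with phases.}
In this step the rows of the cost matrix are independent with a common law $\mu$ on $\mathbb R^N$ of finite first moment. The entries within a row may be dependent. Definitions \eqref{psi}, \eqref{G} and the properties above still apply. We write $x\cdot y=\sum_jx_jy_j$, without conjugation.

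\begin{lemma}\label{null}
Suppose that $\mu$ has a density. Let $y\ne0$ satisfy $x\cdot y=0$ for each of the first $N-1$ rows $x$ of $X$, and define $p$ by $|y_j|^2=e^{-\beta p_j}$. Then $\nabla\psi_\beta(p)$ is uniformly distributed on $\Delta$.
\end{lemma}

\begin{proof}
By rescaling we may take $\beta=1$. Suppose first that the density of $\mu$ is smooth and compactly supported. Then a row $x=(x',x_N)$ has a smooth compactly supported density $\varrho$ on $\mathbb C^N$. Normalize $y=(y',1)$, so that $p_N=0$.

Let $X'$ be the upper left $(N-1)\times(N-1)$ block of $X$. The remaining entries of its rows form the column $-X'y'$. So $(X',y')$ has density
$|\det X'|^2\prod_{i<N}\varrho(x_i',-x_i'\cdot y')$.
Expanding both determinants and integrating over $X'$, we find that $y'$ has density $(N-1)!\det(m_{jk})$, where
\[
m_{jk}=\int x_j\bar x_k\,\varrho(x',-x'\cdot y')\,dx',\qquad j,k<N .
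\]
On the other hand,
\[
-\psi_1(p)=\iint\log|z|^2\,\varrho(x',z-x'\cdot y')\,dz\,dx' .
\]
Apply $\partial_{y_j}\partial_{\bar y_k}$ and use $\partial_z\partial_{\bar z}\log|z|^2=\pi\delta_0$. This gives
\[
-\frac{\partial_j\partial_k\psi_1(p)}{y_j\bar y_k}=\pi m_{jk}.
\]
After integration over the argument of $y_j$, its area element becomes $\pi|y_j|^2dp_j$. Hence $(p_j)_{j<N}$ has density $(N-1)!\det(-\partial_j\partial_k\psi_1)_{j,k<N}$.

By concavity, the map $(p_j)_{j<N}\mapsto(\partial_j\psi_1)_{j<N}$ is injective on the set where this determinant is positive. The image law therefore has constant density $(N-1)!$ on a subset of $\{a_j\ge0,\ \sum_{j<N}a_j\le1\}$. This simplex has volume $1/(N-1)!$, so the subset has full measure.

A general density is a limit of smooth compactly supported ones in total variation. Along such a sequence the law of $p$ converges in total variation, and the probabilities \eqref{grad} converge uniformly in $p$. The lemma follows.
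\end{proof}

We now prove \eqref{exact}, again with $\beta=1$. Take two laws $\mu_0,\mu_1$ with densities and put $\mu_\tau=(1-\tau)\mu_0+\tau\mu_1$. Denote the corresponding functions by $\psi^\tau$ and $\varphi^\tau$, and the left and right sides of \eqref{exact} by $V(\tau)$ and $G(\tau)$. Then $\psi^\tau$ is affine in $\tau$, and $V$ is a polynomial.

The determinant equals $x\cdot y$, where $x$ is the last row and $y$ is its vector of cofactors. Differentiating the product law of the rows and using their symmetry, we get
\[
V'(\tau)=N\,\E_\tau\big[\psi^1(p)-\psi^0(p)\big],
\]
with $p$ as in Lemma~\ref{null}. For $a=\nabla\psi^\tau(p)$ the vector $p$ attains the supremum that defines $\varphi^\tau(a)$. Hence, for any $\tau'\in[0,1]$,
\[
\varphi^{\tau'}(a)\ge\psi^{\tau'}(p)-a\cdot p
=\varphi^\tau(a)+(\tau'-\tau)\big[\psi^1(p)-\psi^0(p)\big].
\]
By Lemma~\ref{null}, taking expectations gives $G(\tau')\ge G(\tau)+(\tau'-\tau)V'(\tau)$. The same holds with $\tau$ and $\tau'$ exchanged, so $G'=V'$. Thus $G-V$ has the same value for all laws with a density.

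To find this value, take standard complex Gaussian entries. Let $\gamma$ be Euler's constant and $s_N=\sum_{k\le N}1/k$. Then $\psi_1(p)=\gamma-\log\sum_je^{-p_j}$ and $\varphi_1(a)=\gamma+\sum_ja_j\log a_j$, so $G=N(\gamma+1-s_N)$. Also $|\det X|^2$ is a product of independent gamma variables of shapes $1,\dots,N$. Therefore
\[
V=\sum_{k=1}^N(\gamma-s_{k-1})=N(\gamma+1-s_N)=G .
\]
By the Lipschitz property of the phase averages, both sides of \eqref{exact} are continuous in $\mu$ for the Wasserstein distance $W_1$. So \eqref{exact} holds for all $\mu$. Together with \eqref{sandwich} and \eqref{close}, this proves Theorem~\ref{general}(a). From now on the entries $J_{ij}$ are again independent and identically distributed.

\medskip\noindent{\bf Zero temperature.}
Let the costs be exponential, and order the prices so that $p_1\le\dots\le p_N$. Put $u=\min_j(J_j+p_j)$, and call the minimizing index the winner. Define
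\begin{equation}\label{SK}
S(t)=\Pb(u>t)=\exp\Big(-\sum_j(t-p_j)_+\Big),\qquad K(t)=\#\{j:p_j<t\}.
\end{equation}
The probability that $j$ wins with $u\in dt$ is $S(t)\,dt$ for $t>p_j$. So $a=\nabla\psi_\infty(p)$ has entries $a_j=\int_{p_j}^\infty S(t)\,dt$. With $a_{N+1}=0$ and $p_{N+1}=\infty$,
\begin{equation}\label{q}
q_k:=\Pb(K(u)=k)=k(a_k-a_{k+1})=S(p_k)-S(p_{k+1}).
\end{equation}
The number $\varphi_\infty(a)=\psi_\infty(p)-a\cdot p$ is the mean cost of the winner. Substituting $v=S(t)$, we get
\[
\varphi_\infty(a)=-\int S\log S\,dt
=\int_0^1\frac{-\log v}{\#\{k:S(p_k)>v\}}\,dv .
\]

The map $a\mapsto q$ is a linear bijection from the ordered part of $\Delta$ onto $\Delta$. So when $a$ is uniform, $q$ is uniform too. Then $S(p_1)=1$, while $S(p_2),\dots,S(p_N)$ are distributed as $N-1$ ordered independent uniform points of $[0,1]$. The denominator above is one plus a binomial variable with parameters $N-1$ and $1-v$. Its reciprocal has mean $(1+v+\dots+v^{N-1})/N$. Hence
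\begin{equation}\label{zero}
G_N(\infty)=\int_0^1(-\log v)(1+v+\dots+v^{N-1})\,dv=\sum_{k=1}^N\frac1{k^2}.
\end{equation}
In Appendix C we estimate $G_N(\infty)-G_N(\beta)$. With \eqref{zero}, that estimate gives \eqref{low}.

\medskip\noindent{\bf Removing the phases.}
Assume $J\ge0$. For a parameter $\kappa>0$ we use one of two measures on $(0,1)$:
\begin{equation}\label{nu}
\nu(dt)=\frac\kappa\beta\,\frac{dt}t\quad\text{(exponential costs)},
\qquad
\nu(dt)=\kappa\,\Pb(W>t)\,\frac{dt}t\quad\text{(any costs)}.
\end{equation}
Let $h_1,\dots,h_N$ be independent of each other and of $X$, each being the sum of the points of a Poisson process with intensity $\nu$. Put $\hat h=\operatorname{diag}(h_1,\dots,h_N)$. In the language of the model, $h_i$ is a weight for man $i$ to stay single. Both $h_i$ and $\log h_i$ are integrable; for the logarithm, bound $h_i$ from below by the largest point.

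\begin{lemma}\label{dephase}
For either choice in \eqref{nu},
\[
\E\log\av{\det(\hat h+XX^*)}-\E\log\det(\hat h+XX^*)\le\frac{8N}\kappa .
\]
\end{lemma}

The proof is in Appendix A. Since $Z=\av{|\det X|^2}$, the first term is at least $\E\log Z$. For the second term, Hadamard's inequality gives
\[
\det(\hat h+XX^*)\le|\det X|^2\prod_i(1+h_iR_i),\qquad R_i=\big((XX^*)^{-1}\big)_{ii}.
\]
All $R_i$ have the law of $R:=R_N$. The function $t\mapsto\log(1+tR)$ is subadditive, so
$\E\log(1+h_NR)\le\int\E\log(1+tR)\,\nu(dt)$. By \eqref{exact} we conclude that
\begin{equation}\label{master}
\beta\big(G_N(\beta)-F_N(\beta)\big)\le\frac{8N}\kappa+N\int\E\log(1+tR)\,\nu(dt).
\end{equation}

Put
\[
\ell(x)=\int_0^x\log(1+t)\,\frac{dt}t\le\min\big(x,\ 2+\log_+^2x\big).
\]
For the two measures in \eqref{nu}, the integral in \eqref{master} equals $(\kappa/\beta)\,\E\ell(R)$ and $\kappa\,\E\ell(WR)$ respectively, with $W$ independent of $R$. In Appendix B we prove that
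\begin{align}
\E\ell(R)&\le C(1+\beta/N)^2\log^2N&&\text{for exponential costs},\label{R1}\\
\E\ell(WR)&\le C_1(\log N)^{C_2}/N&&\text{in the setting of Theorem~\ref{general}(b), for large }N.\label{R2}
\end{align}
In the first case, the choice $\kappa=\sqrt\beta/[(1+\beta/N)\log N]$ in \eqref{master} gives \eqref{compare}. In the second case, the choice $\kappa=\sqrt N$ gives \eqref{power}; small $N$ are covered by Theorem~\ref{general}(a). This proves both theorems.

\medskip\noindent{\bf The corollary.}
Formula \eqref{cor} is Theorem~\ref{main} with $\beta=N/T$. By \cite[Corollary 1.4]{S}, the limit in \eqref{count} exists almost surely and equals
\[
\inf_{T>0}\frac{\varepsilon+\zeta(2)-f(T)}T .
\]
The free energy is concave in $T$, so $(\zeta(2)-f(T))/T$ is nondecreasing. For small $T$ this ratio is $\zeta(3)T^2/9+O(T^3)$. For small $\varepsilon$ the infimum is therefore attained at $T$ of order $\varepsilon^{1/3}$. Up to $O(\varepsilon)$ it is the minimum of $\varepsilon/T+\zeta(3)T^2/9$, which is the main term of \eqref{count}.

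\medskip
We close with the limits of these estimates. The bound \eqref{compare} is small compared with $N/\beta$ only when $\beta\gg\log^2N$, and we do not claim that it is optimal. The cubic term in \eqref{cor} dominates the error when $N^{-1/5}(\log N)^{2/5}\ll T\ll1$. We do not determine the leading thermal correction to $F_N$ at lower temperatures.

\section{Appendix A}

This appendix proves Lemma~\ref{dephase}. We first check that, for $0<D\le Y$, $\alpha>0$ and $Q=\alpha/D$,
\begin{equation}\label{star}
\kappa\,\E\frac W{(Y+\alpha W)^2}\le\frac1D\,\E\frac1{Y+\alpha W}\int\frac{t\,\nu(dt)}{(1+tQ)^2}.
\end{equation}
For exponential costs $\Pb(W\le w)=w^{1/\beta}$ on $(0,1)$, and integration by parts gives
\[
\E\frac W{(Y+\alpha W)^2}=\frac1\beta\,\E\frac{1-W}{(Y+\alpha W)(Y+\alpha)}
\le\frac1{\beta D(1+Q)}\,\E\frac1{Y+\alpha W}.
\]
For the first measure in \eqref{nu} the integral in \eqref{star} is $\kappa/[\beta(1+Q)]$, so \eqref{star} holds. For the second measure the integral is $\kappa\,\E[W/(1+QW)]$. Here we use
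\[
\frac W{(Y+\alpha W)^2}\le\frac1D\cdot\frac W{1+QW}\cdot\frac1{Y+\alpha W}.
\]
The second factor increases with $W$ and the third decreases. So the mean of their product is at most the product of their means, and \eqref{star} holds again.

Now fix the costs and $\hat h$, and reveal the $N^2$ phases one at a time, column by column and from top to bottom. The conditional averages of $\det(\hat h+XX^*)$ form a positive martingale. It starts at the full phase average and ends at the determinant. It suffices to show that each step lowers the expected logarithm by at most $8/(\kappa N)$.

Let $X_1,\dots,X_N$ be the columns of $X$, and suppose that we are revealing $X_j=(x_1,\dots,x_N)^{\mathsf T}$. Put
\[
M=\hat h+\sum_{l\ne j}X_lX_l^*,\qquad D=\av{\det M},\qquad A=\av{\operatorname{adj}M},
\]
where the averages are over the phases of the columns $l>j$. The matrix $A$ is positive definite, and $D$ and $A$ do not depend on column $j$. Write $w_i=|x_i|^2$, $\xi_k=(x_1,\dots,x_k,0,\dots,0)^{\mathsf T}$ and $b^k=A\xi_k$. After $k$ phases of column $j$ have been revealed, the martingale equals
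\begin{equation}\label{Zk}
Z_k=D+\xi_k^*A\xi_k+\sum_{r>k}w_rA_{rr}.
\end{equation}
Fix $0\le k<N$, and put $i=k+1$ and $Q=A_{ii}/D$.

\medskip\noindent{\bf One phase.}
We have $Z_{k+1}=Z_k+2\operatorname{Re}(\bar x_ib^k_i)$. This is positive for every value of the phase of $x_i$, so $\rho=2\sqrt{w_i}\,|b_i^k|/Z_k$ is at most one. Since
\[
\av{\log(1+\rho\cos\theta)}=\log\frac{1+\sqrt{1-\rho^2}}2\ge-\rho^2,
\]
the expected loss in this step is at most $4\,\E[w_i|b_i^k|^2/Z_k^2]$. Write $Z_k=Y+w_iA_{ii}$. Then $Y\ge D$, and $Y,D,A,b^k$ do not depend on $w_i$. Averaging over $w_i$ with \eqref{star} gives
\begin{equation}\label{loss}
\E\log Z_k-\E\log Z_{k+1}\le\frac4\kappa\,
\E\Big[\frac{|b_i^k|^2}{DZ_k}\int\frac{t\,\nu(dt)}{(1+tQ)^2}\Big].
\end{equation}

\medskip\noindent{\bf Dependence on $h_i$.}
Let $D(t)$ and $Z_k(t)$ be the values obtained when $h_i$ is replaced by $h_i+t$. Both are affine in $t$, and $D(t)=D(1+tQ)$. We claim that
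\begin{equation}\label{rayleigh}
Z_k(t)\le Z_k\,(1+tQ)\qquad(t\ge0).
\end{equation}

A polynomial is called stable if it has no zero with all variables in the open upper half-plane. We use the following standard facts \cite{BB,MSS}. If $M_0$ is Hermitian and the $B_r$ are positive semidefinite, then $\det(M_0+\sum_rz_rB_r)$ is stable or identically zero. This property is preserved by the operators $1+\partial_{z_r}$, and by setting a variable equal to a real number.

Take $M_0=\hat h+\sum_{l<j}X_lX_l^*$, $B=\xi_k\xi_k^*+\sum_{r>k}w_re_re_r^*$, and $B_l=\av{X_lX_l^*}$ for $l>j$. Here $e_r$ are the coordinate vectors. The polynomial
\[
P(t,z)=\prod_{l>j}(1+\partial_{z_l})\,
\det\Big(M_0+te_ie_i^*+zB+\sum_{l>j}z_lB_l\Big)\Big|_{z_l=0}
\]
is stable. A determinant is affine under a perturbation of rank one, so each operator $1+\partial_{z_l}$ at $z_l=0$ performs the average over the phases of column $l$. Thus $P(t,0)=D(t)$ and $(1+\partial_z)P(t,0)=Z_k(t)$.

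If $\operatorname{Im}t>0$, the roots of $P(t,\cdot)$ lie in the closed lower half-plane, and $0$ is not a root. Hence $\operatorname{Im}[\partial_zP(t,0)/P(t,0)]\le0$. So the real fractional linear function $Z_k(t)/D(t)$ maps the upper half-plane into the closed lower half-plane. It is therefore nonincreasing for $t\ge0$, which is \eqref{rayleigh}.

Row $i$ of $\operatorname{adj}M$ does not involve $M_{ii}$, so $b_i^k$ does not depend on $h_i$. The Mecke formula \cite[Theorem 4.1]{LP} gives $\E[h_ig(h_i)]=\int t\,\E g(h_i+t)\,\nu(dt)$ for $g\ge0$. With \eqref{rayleigh} we obtain
\begin{equation}\label{U}
U_k:=\E\frac{h_i|b_i^k|^2}{DZ_k}
=\E\int\frac{|b_i^k|^2\,t\,\nu(dt)}{D(t)Z_k(t)}
\ge\E\Big[\frac{|b_i^k|^2}{DZ_k}\int\frac{t\,\nu(dt)}{(1+tQ)^2}\Big].
\end{equation}
By \eqref{loss}, the loss in this step is at most $4U_k/\kappa$.

\medskip\noindent{\bf A sum rule.}
Since $M\ge\hat h$, we have $\hat h^{1/2}M^{-1}\hat h^{1/2}\le I$. Multiplying by $\det M$ and averaging gives $\hat h^{1/2}A\hat h^{1/2}\le DI$, or equivalently $A\hat hA\le DA$. By \eqref{Zk},
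\begin{equation}\label{ward}
\sum_{r=1}^N\frac{h_r|b_r^k|^2}{DZ_k}\le\frac{\xi_k^*A\xi_k}{Z_k}\le1
\qquad(0\le k\le N).
\end{equation}
By the symmetry of the rows, the $N-k$ terms with $r>k$ have the same mean. Hence $U_k\le1/(N-k)$.

Next, the averages of $b_i^{k+1}=b_i^k+A_{ii}x_i$ and of $Z_{k+1}$ over the phase of $x_i$ are $b_i^k$ and $Z_k$. The function $(b,s)\mapsto|b|^2/s$ is convex for $s>0$. So
\[
U_k\le\E\frac{h_i|b_i^{k+1}|^2}{DZ_{k+1}}\le\frac1{k+1},
\]
where the last step uses \eqref{ward} for $k+1$ and the symmetry of the first $k+1$ rows. The two bounds together give $U_k\le2/N$. Each step therefore loses at most $8/(\kappa N)$, and Lemma~\ref{dephase} follows.

\section{Appendix B}

This appendix proves \eqref{R1} and \eqref{R2}. Let $y$ and $p$ be as in Lemma~\ref{null}, normalized so that $\min_jp_j=p_{j_0}=0$. Let $x$ be the last row of $X$, with costs $J_1,\dots,J_N$. The number $R^{-1}$ is the squared distance from $x$ to the span of the other rows, so
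\[
R=\frac{\|y\|^2}{|x\cdot y|^2}\le\frac N{|x\cdot y|^2}.
\]

A disc of radius $s<1$ meets the unit circle in an arc of half-angle at most $\arcsin s$. Hence, for a uniform angle $\theta$,
\begin{equation}\label{arc}
\Pb(|\alpha+e^{\ii\theta}|<s)\le s/2\qquad(\alpha\in\mathbb C,\ 0<s\le1).
\end{equation}
Apply this to the largest term of $x\cdot y$. With $u=\min_j(J_j+p_j)$ we get
\begin{equation}\label{logR}
\log R\le\log N+\beta u+\eta,\qquad\eta\ge0,\qquad\Pb(\eta>s)\le e^{-s/2}.
\end{equation}

Put $a_*=\max_j\partial_j\psi_\beta(p)$. By Lemma~\ref{null},
\begin{equation}\label{amax}
\Pb(a_*>s)\le N(1-s)^{N-1},\qquad\text{and so}\qquad\E a_*^2\le C\,\frac{\log^2N}{N^2}.
\end{equation}
Let $u'=\min_{j\ne j_0}(J_j+p_j)$ and $\delta=2\beta^{-1}\log N$. If $J_{j_0}+\delta<u'$, then term $j_0$ of $x\cdot y$ is more than $N$ times larger in modulus than each other term. So \eqref{grad} gives
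\begin{equation}\label{alower}
a_*\ge\Pb(J_{j_0}+\delta<u'\mid y).
\end{equation}

\medskip\noindent{\bf Exponential costs.}
Given $y$, the variable $u$ has the survival function $S$ of \eqref{SK}. The index $j_0$ wins with probability $\int_0^\infty S(t)\,dt=\E(u\mid y)$. The density of $J_{j_0}$ is at most one, so \eqref{alower} gives
\[
\E(u\mid y)\le a_*+\delta .
\]
The function $-\log S$ is convex and vanishes at $0$. Hence $S(s+t)\le S(s)S(t)$ for $s,t\ge0$, and integration over $s$ and $t$ gives $\E(u^2\mid y)\le2\,\E(u\mid y)^2$. Now \eqref{logR} and \eqref{amax} yield
\[
\E\log_+^2R\le C\big(\log^2N+\beta^2\E a_*^2\big)\le C(1+\beta/N)^2\log^2N,
\]
which proves \eqref{R1}.

\medskip\noindent{\bf Power-law costs.}
Here $N$ is large, and constants may depend on $\lambda$ and the law of $J$. Put $n=2+4/d$. By \eqref{amax}, we have $a_*\le C\log N/N$ outside an event of probability $N^{-n}$. For such $y$, take $t=C'(\log N/N)^{1/d}$, with $C'$ so large that $\Pb(J\le t)\ge2a_*$, and put $t_0=t+\delta$.

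By \eqref{alower}, $a_*\ge\Pb(J\le t)\,\Pb(u'>t_0\mid y)$. So $\Pb(u'\le t_0\mid y)\ge1/2$, and the union bound gives
\[
\sum_j\Pb(J\le t_0-p_j\mid y)\ge\tfrac12 .
\]
If $1\le\Lambda\le1/t_0$, then $\Lambda t_0-p_j\ge\Lambda(t_0-p_j)$. By the assumption on $J$, replacing $t_0$ by $\Lambda t_0$ multiplies the sum by at least $(c_1/c_2)\Lambda^d$. Hence
\[
\Pb(u>\Lambda t_0\mid y)\le\exp\big(-c_1\Lambda^d/(2c_2)\big)\le N^{-n}
\]
for $\Lambda=C''(\log N)^{1/d}$ with $C''$ large. Since $\beta=\lambda N^{1/d}$, the number $\beta\Lambda t_0$ is bounded by a power of $\log N$. By \eqref{logR}, there is thus a power $L$ of $\log N$ such that $\log R\le L$ outside an event of probability $3N^{-n}$.

Since $u\le J_{j_0}$ and $\E J^4<\infty$, we have $\E\ell(R)^2\le C\beta^4$. By the Cauchy--Schwarz inequality and $W\le1$, the exceptional event contributes at most $C\beta^2N^{-n/2}\le C/N$ to $\E\ell(WR)$. Its complement contributes at most
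\[
\E\ell(We^L)\le(2+L^2)\,\Pb(\beta J\le L+\log N)+\frac1N
\le\frac{C\,L^2(L+\log N)^d}N .
\]
This proves \eqref{R2}.

\section{Appendix C}

This appendix proves that, for exponential costs and $T=N/\beta$,
\begin{equation}\label{goalC}
G_N(\infty)-G_N(\beta)=\frac{\zeta(3)}9\,\frac{N(N-1)(N-2)}{\beta^3}+O(T^4).
\end{equation}
All implied constants are absolute. We begin with the difference $\Gamma(p)=\psi_\infty(p)-\psi_\beta(p)$ at arbitrary fixed prices.

Use the notation of \eqref{SK}, and condition on the winner and on $u$. For the other indices the gaps $g_j=\beta(J_j+p_j-u)$ are independent, and $g_j-\beta(p_j-u)_+$ is exponential with mean $\beta$. In particular each gap has density at most $1/\beta$. For a family of nonnegative gaps put
\[
\Phi(g_1,g_2,\dots)=\Big\langle\log\Big|1+\sum_je^{\ii\theta_j-g_j/2}\Big|^2\Big\rangle .
\]
Then $\beta\Gamma(p)$ is the mean of $\Phi$ evaluated at all $N-1$ gaps.

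\medskip\noindent{\bf Reduction to pairs of gaps.}
Let $Y$ be a sum of the form inside $\Phi$. By rotation invariance and \eqref{arc}, $\Pb(|Y|<s)\le s/2$ for $s\le1$. By \eqref{jensen}, adding a term of modulus $r\le1$ changes $\Phi$ by
\[
2\int_0^r\Pb(|Y|<s)\,\frac{ds}s\in[0,r].
\]
For a single gap $\Phi$ is zero. So $0\le\Phi(g,g')\le e^{-\max(g,g')/2}$.

Order the moduli $e^{-g_j/2}$ as $r_1\ge r_2\ge\cdots$. The value of $\Phi$ at the two smallest gaps is a lower bound both for $\Phi(\text{all gaps})$ and for the sum of $\Phi$ over all pairs. Each of these two quantities exceeds it by at most $\sum_{k\ge3}(k-1)r_k$. Hence
\[
\Big|\Phi(\text{all gaps})-\sum_{\text{pairs}}\Phi(g,g')\Big|
\le2\sum_{\text{triples}}e^{-\max(g,g',g'')/2}.
\]
The mean of the right side is $O(T^3)$.

Exactly $K(u)-1$ of the gaps have $p_j<u$. A pair of these contributes
\[
\beta^{-2}\iint_{g,g'>0}\Phi(g,g')e^{-(g+g')/\beta}\,dg\,dg'=\beta^{-2}I_0+O(\beta^{-3}),
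\qquad I_0=\iint_{g,g'>0}\Phi\,dg\,dg'.
\]
A pair containing an index with $p_j\ge u$ contributes at most $16\beta^{-2}e^{-\beta(p_j-u)/4}$. The density of $u$ is $KS\le N$, so all such pairs together contribute $O(T^3)$ on average. Therefore
\begin{equation}\label{pairs}
\beta\Gamma(p)=\frac{I_0}{2\beta^2}\,\E\big[(K(u)-1)(K(u)-2)\big]+O(T^3).
\end{equation}

\medskip\noindent{\bf The constant.}
For $(s,t)\in\mathbb R^2$ put
\[
\Omega(s,t)=\av{\log|1+e^{s/2+\ii\theta}+e^{t/2+\ii\theta'}|^2}-\max(0,s,t).
\]
Splitting the plane according to which of $0,s,t$ is largest gives $\iint\Omega=3I_0$. Let $\chi=\log|1+e^{s/2+\ii\theta}|^2$. By \eqref{jensen}, $\av\chi=s_+$ and $\Omega(s,t)=\av{\max(\chi,t)}-\max(\av\chi,t)$. The integral of this difference over $t$ is half the variance of $\chi$. By the Fourier series of the logarithm, it equals $\sum_{k\ge1}e^{-k|s|}/k^2$. Integrating over $s$ gives $3I_0=2\zeta(3)$.

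For $a\in\Delta$ with decreasing rearrangement $a_{(k)}$, put
\[
m(a)=3\sum_{k=1}^N(k-1)(k-2)\,a_{(k)}.
\]
By \eqref{q} and summation by parts, the expectation in \eqref{pairs} is $m(\nabla\psi_\infty(p))$. So, uniformly in $p$,
\begin{equation}\label{Gamma}
\beta\Gamma(p)=\frac{\zeta(3)}{3\beta^2}\,m(\nabla\psi_\infty(p))+O(T^3).
\end{equation}

\medskip\noindent{\bf The Legendre transform.}
Fix $a$ in the interior of $\Delta$. Let $p^\infty$ and $p^\beta$ attain the suprema that define $\varphi_\infty(a)$ and $\varphi_\beta(a)$. Using each as a trial vector in the other supremum, we get
\begin{equation}\label{two}
\Gamma(p^\beta)\le\varphi_\infty(a)-\varphi_\beta(a)\le\Gamma(p^\infty).
\end{equation}
Here $\nabla\psi_\infty(p^\infty)=a=\nabla\psi_\beta(p^\beta)$.

If $\sum_kr_k<1$, the term of the winner exceeds the sum of the other terms in \eqref{grad} in modulus. Both gradients are probability vectors, so for every $p$
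\[
\|\nabla\psi_\beta(p)-\nabla\psi_\infty(p)\|_1
\le2\,\Pb\Big(\sum_kr_k\ge1\Big)\le2\,\E\sum_kr_k\le4T .
\]
The function $m$ is $3N^2$-Lipschitz for the norm $\|\cdot\|_1$. Thus $m(\nabla\psi_\infty(p^\beta))=m(a)+O(N^2T)$. Inserting \eqref{Gamma} in both sides of \eqref{two} gives
\[
\varphi_\infty(a)-\varphi_\beta(a)=\frac{\zeta(3)}{3\beta^3}\,m(a)+O(T^3/\beta).
\]
Finally, for uniform $a$ each $q_k$ in \eqref{q} has mean $1/N$, so
\[
\int_\Delta m(a)\,da=\frac1N\sum_{k=1}^N(k-1)(k-2)=\frac{(N-1)(N-2)}3 .
\]
Integrating the previous estimate over $\Delta$ and multiplying by $N$ proves \eqref{goalC}.

\end{document}
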